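# Neumann matrices and the smallest second coarse space for elliptic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic Woodbury–GenEO preconditioner splits a symmetric positive definite matrix into symmetric subdomain matrices. Their negative parts generate a dense second coarse space of dimension $n_-$. The smallest $n_-$ over all splittings is studied here for $\mathbb P_1$ discretizations of coercive second-order systems on a cube of $\mathbb R^d$, with bounded coefficients, Dirichlet conditions and $N$ evenly distributed subdomains. If the energy has a non-negative density, then Neumann matrices exist and $n_-=0$ is possible. Otherwise, for large $N$, every splitting has $n_-\ge cN^{1-2/d}$ ($c\log N$ if $d=2$). This order is attained on Cartesian decompositions when the principal part is continuous and strictly polyconvex. When polyconvexity fails on a set of positive measure, $n_-\ge cN$. A new algebraic splitting is also introduced, with a bound on $n_-$ for every positive definite matrix. For elliptic systems on Cartesian decompositions with minimal overlap, it reduces the known bound $N(H/h)^{d-1}$ to $N(H/h)^{d-2}$ ($N\log(H/h)$ if $d=2$). This is optimal in the worst case for large $H/h$.

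## 1 Introduction

The task is to solve $\mathbf A\mathbf x_*=\mathbf b$, with $\mathbf A\in\mathbb R^{n\times n}$ symmetric positive definite (spd), by a domain decomposition method with $N$ subdomains and restriction matrices $\mathbf R^s$. Spectral coarse spaces such as GenEO [16] are built from *Neumann matrices*. In this article, the term denotes any symmetric positive semi-definite (spsd) matrices $\mathbf N^s$ such that

$$\mathbf A=\sum_{s=1}^N\mathbf R^{s\top}\mathbf N^s\mathbf R^s. \tag{1}$$

Algebraic methods must do without the matrices that a finite element code would supply (see, *e.g.*, [2, 3, 4]). Spillane [15] and Gouarin and Spillane [11] allow indefinite matrices in (1) and treat their negative parts with the Woodbury identity. The price is a dense second coarse space of dimension $n_-$, whose setup takes $n_-$ global solves. In [15], $n_-$ is bounded by the size of the interface, and the hope is expressed that it is much smaller. In [3], this cost is judged prohibitive when there are many subdomains.

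Two questions follow. Do Neumann matrices exist at all? If not, how small can $n_-$ be made? Existence is classical for chordal patterns [1, 12], and it is equivalent to the existence of a local Gram factorization [13]. For finite elements, it is obvious when the integrand is non-negative. However, a matrix can be positive definite while its element matrices are not, as happens with tangent matrices in finite elasticity. I know of no earlier lower bound on $n_-$ that covers all splittings of such problems.

Both questions are addressed here for $\mathbb P_1$ discretizations of coercive second-order systems on a cube with Dirichlet conditions. Neumann matrices exist on arbitrarily fine decompositions if and only if the energy has a non-negative density (Theorem 3). For a continuous principal part, on Cartesian decompositions with generous overlap, the smallest $n_-$ has the following order as $N\to\infty$.

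| Energy | $d=2$ | $d\ge3$ |
|---|---|---|
| Has a non-negative density | $0$ | $0$ |
| No such density, strictly polyconvex principal part | $\log N$ | $N^{1-2/d}$ |
| Principal part not polyconvex | does not occur | $N$ |

The word "strictly" can be dropped if (1) is relaxed by a sufficiently small fixed relative error. The table is then exhaustive. A new algebraic splitting is also given, with a bound for every spd matrix (Theorem 1). For elliptic systems on Cartesian decompositions, it has the best possible worst-case growth as the overlap and the mesh size decrease (Theorem 2 and Proposition 1).

Several tools are borrowed:

- The new splitting combines the two-block case of [1, 12] with IMS localization [9].
- Making an integrand non-negative by adding null Lagrangians is a classical device (see [6, 10]). Its limits were found by Terpstra [17].
- The scale $N^{1-2/d}$ comes from the capacity argument for perforated domains [8].
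- Signed copies of a matrix, used in Proposition 1, appear for a related purpose in [14].

Section 2 contains the new splitting and the theory. Section 3 illustrates the bounds on three test cases. Section 4 summarizes the results and their limitations.

## 2 Definition of the new splitting and theory

Subsection 2.1 defines the quantity to be minimized. Subsection 2.2 introduces the new splitting, and Subsection 2.3 applies it to elliptic systems. Subsection 2.4 relates splittings to energy densities. The main theorem is proved in Subsection 2.5.

### 2.1 Algebraic domain decomposition

The index set $\Omega=\{1,\dots,n\}$ is the union of subdomains $\Omega^s$, and $\mathbf R^s$ is the Boolean restriction to $\Omega^s$. An *edge* is a set $\{i,j\}$ with $A_{ij}\ne0$, where $i=j$ is allowed. The overlap is at least minimal, meaning that every edge is contained in a subdomain.

Two subdomains are *coupled* if $\mathbf R^s\mathbf A\mathbf R^{t\top}\neq0$. This holds in particular if they share an index. Each subdomain is coupled to at most $\mathcal N$ subdomains, itself included. For a symmetric matrix $\mathbf M$, let $\mathbf M[\mathbf x]=\mathbf x^\top\mathbf M\mathbf x$, and let $\iota(\mathbf M)$ be its number of negative eigenvalues.

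**Definition 1.** Let $\theta\ge1$. A *$\theta$-splitting* is a family of symmetric matrices $\mathbf B^s$ such that

$$\mathbf A[\mathbf x]\le\sum_{s=1}^N\mathbf B^s[\mathbf R^s\mathbf x]\le\theta\,\mathbf A[\mathbf x]\qquad\text{for all }\mathbf x. \tag{2}$$

For $\theta=1$, it is simply called a *splitting*. Write $\mathbf B^s=\mathbf A^s_+-\mathbf A^s_-$ for the spectral decomposition into positive and negative parts, and set

$$\mathbf A_\pm:=\sum_s\mathbf R^{s\top}\mathbf A^s_\pm\mathbf R^s,\qquad n_-:=\operatorname{rank}\mathbf A_-.$$

The minimum of $n_-$ over all $\theta$-splittings is denoted by $\nu_\theta$.

Neumann matrices exist exactly when $\nu_1=0$. The construction of [11, 15] applies to $\mathbf A_+-\mathbf A_-$ for any $\theta$-splitting. Its second coarse space has dimension $n_-$, and its condition number bound is multiplied by $\theta$ when it is used for $\mathbf A$.

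**Lemma 1.** *Every $\theta$-splitting satisfies $n_-\le\sum_s\iota(\mathbf B^s)\le\mathcal N n_-$.*

*Proof.* The range of $\mathbf A_-$ is the sum of the ranges of the matrices $\mathbf R^{s\top}\mathbf A_-^s\mathbf R^s$, which have dimensions $\iota(\mathbf B^s)$. Color the subdomains with $\mathcal N$ colors so that those of one color are disjoint. Within one color, the sum of the ranges is direct. ∎

### 2.2 Definition of the new splitting

A positive definite matrix carried by two subdomains always has Neumann matrices. The idea is therefore to localize $\mathbf A$ to pairs of subdomains.

**Definition 2.** A *pair* $\pi=\{s,t\}$ consists of two distinct subdomains that share an index. Let $I_\pi$ be the set of indices $i$ such that every edge containing $i$ lies in $\Omega^s$ or in $\Omega^t$. Let $d_\pi(i)$ be the graph distance from $i$ to $\Omega\setminus I_\pi$, truncated at $n$. With $\mathbf d(i)=(d_\pi(i))_\pi$ and the Euclidean norm, set

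$$\chi_\pi(i):=\frac{d_\pi(i)}{|\mathbf d(i)|},\qquad r_i:=\max\big(1,\max_\pi d_\pi(i)\big),\qquad \mathbf W:=\operatorname{diag}\big(A_{ii}/r_i^2\big).$$

By convention, $\chi_\pi(i)=0$ if $\mathbf d(i)=0$.

In words, $r_i$ is the distance from $i$ up to which two subdomains suffice to carry $\mathbf A$.

**Definition 3.** For $\mathbf x\in\mathbb R^n$ and $\pi=\{s,t\}$, let $\mathbf v_\pi$ have entries $\chi_\pi(i)x_i$. Let $\mathbf v^0_\pi$ minimize $\mathbf A[\,\cdot\,]$ among the vectors that are supported in $I_\pi$ and equal $\mathbf v_\pi$ on $\Omega^s\cap\Omega^t$. Write

$$\mathbf v_\pi=\mathbf v^s_\pi+\mathbf v^0_\pi+\mathbf v^t_\pi,$$

with $\mathbf v_\pi^s$ supported in $I_\pi\setminus\Omega^t$ and $\mathbf v_\pi^t$ supported in $I_\pi\setminus\Omega^s$.

Next, let $e_{ij}:=1-\sum_\pi\chi_\pi(i)\chi_\pi(j)$. For each edge $\{i,j\}$, select a pair $\pi$ that maximizes $\chi_\pi(i)\chi_\pi(j)$. Assign the edge to a subdomain of $\pi$ that contains it, or to any subdomain that contains it if all the products vanish. Let $\mathbf E^s$ have entries $e_{ij}A_{ij}$ on the edges assigned to $s$, and zero elsewhere. Finally, set

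$$\mathbf B^s[\mathbf R^s\mathbf x]:=\sum_{\pi\ni s}\Big(\mathbf A[\mathbf v^s_\pi]+\tfrac12\mathbf A[\mathbf v^0_\pi]\Big)+\mathbf E^s[\mathbf R^s\mathbf x].$$

**Theorem 1.** *Let $\mathbf A$ be any spd matrix with at most $z$ non-zero entries per row. Definition 3 gives a splitting of $\mathbf A$, and*

$$n_-\le9\,\mathcal N^2M,$$

*where $M$ is the number of eigenvalues of $\mathbf A\mathbf y=\lambda\mathbf W\mathbf y$ that do not exceed $\lambda_*:=32z\mathcal N^4$.*

*Proof.* The vectors $\mathbf v_\pi^0$ and $\mathbf v_\pi^s$ are linear functions of $\mathbf R^s\mathbf x$, so $\mathbf B^s$ is well defined. No edge joins $I_\pi\setminus\Omega^t$ to $I_\pi\setminus\Omega^s$. Together with the minimality of $\mathbf v_\pi^0$, this makes the three parts of $\mathbf v_\pi$ pairwise $\mathbf A$-orthogonal. Hence

$$\sum_s\mathbf B^s[\mathbf R^s\mathbf x]=\sum_\pi\mathbf A[\mathbf v_\pi]+\sum_{i,j}e_{ij}A_{ij}x_ix_j=\mathbf A[\mathbf x].$$

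Each $\mathbf d(i)$ has at most $\mathcal N^2$ non-zero entries, so $|\mathbf d(i)-\mathbf d(j)|^2\le2\mathcal N^2$ along an edge. If both vectors are non-zero, then

$$e_{ij}=\frac12\left|\frac{\mathbf d(i)}{|\mathbf d(i)|}-\frac{\mathbf d(j)}{|\mathbf d(j)|}\right|^2\le\frac{2|\mathbf d(i)-\mathbf d(j)|^2}{|\mathbf d(i)|^2}\le\frac{4\mathcal N^2}{r_i^2}.$$

Otherwise $r_i=e_{ij}=1$, and the final bound still holds.

Let $X=\{i:r_i^2<8\mathcal N^2\}$. A vector supported in $X$ satisfies $\mathbf A[\mathbf y]\le z\sum_iA_{ii}y_i^2\le\lambda_*\mathbf W[\mathbf y]$. By the min-max principle, $\#X\le M$.

An edge disjoint from $X$ has $e_{ij}\le1/2$, so its selected pair satisfies $\chi_\pi(i)\chi_\pi(j)\ge1/(2\mathcal N^2)$. Since $A_{ij}^2\le A_{ii}A_{jj}$,

$$|e_{ij}A_{ij}x_ix_j|\le4\mathcal N^4\big(W_{ii}v_{\pi,i}^2+W_{jj}v_{\pi,j}^2\big).$$

Suppose that $\mathbf x$ vanishes on $X\cap\Omega^s$. Sum this inequality over the edges assigned to $s$, and use $\mathbf v_\pi=\mathbf v_\pi^s+\mathbf v_\pi^0$ on $\Omega^s$. This gives

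$$|\mathbf E^s[\mathbf R^s\mathbf x]|\le16z\mathcal N^4\sum_{\pi\ni s}\big(\mathbf W[\mathbf v_\pi^s]+\mathbf W[\mathbf v_\pi^0]\big),$$

and therefore

$$\mathbf B^s[\mathbf R^s\mathbf x]\ge\tfrac12\sum_{\pi\ni s}\Big((\mathbf A-\lambda_*\mathbf W)[\mathbf v_\pi^s]+(\mathbf A-\lambda_*\mathbf W)[\mathbf v_\pi^0]\Big).$$

Let $k_\pi$ be the number of negative eigenvalues of the principal submatrix of $\mathbf A-\lambda_*\mathbf W$ on $I_\pi$. The last inequality shows that

$$\iota(\mathbf B^s)\le\#(X\cap\Omega^s)+2\sum_{\pi\ni s}k_\pi.$$

The pairs can be colored with $2\mathcal N^2$ colors so that, within one color, the sets $I_\pi$ are disjoint and joined by no edge. The sum of the $k_\pi$ over one color is then at most $M$. Thus $\sum_s\iota(\mathbf B^s)\le(\mathcal N+8\mathcal N^2)M$, and Lemma 1 concludes. ∎

**Remark 1 (Cost of the new splitting).** Only $\mathbf A$ and the partition are used, and there is no parameter. The setup requires graph distances and solves with principal submatrices inside neighboring subdomains. The matrices $\mathbf B^s$ contain Schur complements, so they have dense blocks.

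### 2.3 Application to elliptic systems

Let $\omega=(0,1)^d$ with $d\ge2$. For $u:\omega\to\mathbb R^m$, write $Ju=(u,\nabla u)$. The energy is

$$a(u)=\int_\omega Q(x)[Ju]\,dx,$$

where $Q$ is measurable and symmetric, but possibly indefinite. It is assumed that $\|Q(x)\|\le\beta$, and that $a(u)\ge\alpha\|u\|_{H^1}^2$ on $H^1_0(\omega;\mathbb R^m)$ for some $\alpha>0$. The *principal part* is $q_x(F)=Q(x)[(0,F)]$ for $F\in\mathbb R^{m\times d}$.

The matrix $\mathbf A$ represents $a$ on the $\mathbb P_1$ functions that vanish on $\partial\omega$. Distances and balls in $\mathbb R^d$ refer to the maximum norm, except where polar coordinates are used.

**Definition 4.** A discretization is *admissible*, with parameter $H$, if:

- the simplicial mesh is conforming and shape-regular;
- $\Omega^s$ consists of the unknowns located in a closed union of elements $\omega^s$ of diameter at most $2H$, and the $\omega^s$ cover $\bar\omega$;
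- every cube of side $H$ meets a bounded number of the $\omega^s$.

It is *Cartesian* if, in addition:

- $\bar\omega$ is divided into cubes $\omega_0^s$ of side $H\le1/2$, and $\omega^s$ is the set of points of $\bar\omega$ within a distance $\delta_0\in[0,H/2]$ of $\omega_0^s$;
- the mesh is quasi-uniform, has size $h\le H/4$, and resolves all the $\omega_0^s$.

In the Cartesian case, let $\delta=\max(h,\delta_0)$. Minimal overlap corresponds to $\delta_0=0$.

The regularity constants in Definition 4 are fixed throughout. In particular, $N\asymp H^{-d}$, and $\mathcal N$ and $z$ are bounded. For $t\ge1$, let

$$\Phi(t):=1+\log t\quad\text{if }d=2,\qquad \Phi(t):=t^{d-2}\quad\text{if }d\ge3.$$

**Theorem 2.** *On a Cartesian discretization, the splitting of Definition 3 satisfies*

$$n_-\le C\,N\,\Phi(H/\delta),$$

*where $C$ depends only on $d$, $m$, $\beta/\alpha$ and the regularity of the mesh.*

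*Proof.* Let $\Sigma$ be the set of points with at least two coordinates in $H\mathbb Z$, and let $\rho(x)=\delta+\operatorname{dist}(x,\Sigma)$.

Consider an index $i$ at the node $x_i$, and let $R=\max(\delta_0,\operatorname{dist}(x_i,\Sigma))$. The part of $\omega$ at distance less than $R$ from $x_i$ lies in two subdomains whose cubes share a face. For this pair, every index at distance less than $R-h$ from $x_i$ belongs to $I_\pi$. The truncation at $n$ plays no role, since $n\ge1/(2h)-1$. Hence

$$r_i\ge\max(1,R/h-1)\ge c\,\rho(x_i)/h.$$

Moreover, $A_{ii}\le C\beta h^{d-2}$. For a finite element function $u$ with nodal vector $\mathbf u$, it follows that

$$\mathbf W[\mathbf u]\le C\beta\int_\omega|u|^2\rho^{-2}.$$

Fix $\varepsilon\in(0,1/2)$. Subdivide each $\omega_0^s$ dyadically, and stop at a cube when its side is at most $\varepsilon$ times the minimum of $\rho$ on it. On each final cube, $\rho$ is at most $C_\varepsilon$ times the side. The number of final cubes is therefore at most

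$$C_\varepsilon\int_\omega\rho^{-d}\le C_\varepsilon NH^{d-2}\int_0^H\frac{t\,dt}{(\delta+t)^d}\le C_\varepsilon N\Phi(H/\delta).$$

If $u\neq0$ has zero mean on every final cube, Poincaré's inequality gives $\int|u|^2\rho^{-2}\le\varepsilon^2\|\nabla u\|_{L^2}^2$. For $\varepsilon$ small enough, $\mathbf A[\mathbf u]>\lambda_*\mathbf W[\mathbf u]$ on this subspace. Thus $M\le CN\Phi(H/\delta)$, and Theorem 1 applies. ∎

With minimal overlap, the interface bound of [15] has order $N(H/h)^{d-1}$. Theorem 2 replaces it with $N(1+\log(H/h))$ in two dimensions and $NH/h$ in three.

### 2.4 Energy densities

**Definition 5.** Let $U\subset\omega$ be open. A *$\theta$-density* of $a$ on $U$ is a Radon measure $\mu$ on $U$, with spsd matrix values, such that

$$a(u)\le\mu[u]:=\int_U Ju^\top d\mu\,Ju\le\theta\,a(u)\qquad\text{for all }u\in C_c^\infty(U;\mathbb R^m). \tag{3}$$

By default $U=\omega$. A *non-negative density* is a $1$-density.

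A quadratic form $q$ on $\mathbb R^{m\times d}$ is *$\theta$-polyconvex* if there is an spsd form $P$ with $q\le P\le\theta q$ on matrices of rank one. It is *strictly polyconvex* if this holds with $\theta=1$ and $P$ positive definite.

The quadratic forms that vanish on rank-one matrices are the linear combinations of $2\times2$ minors. Consequently, $1$-polyconvexity is the usual polyconvexity [10, Section 5.3.2].

Two compactness facts will be used. First, $\operatorname{tr}P\le\theta\operatorname{tr}q$, so $\theta$-polyconvexity is a closed condition on $(q,\theta)$. Second, for a compact set $K\subset U$, there are finitely many test functions $u_l$, affine near $K$, with $\sum_lJu_lJu_l^\top\ge I$ on $K$. Every spsd measure then satisfies

$$\operatorname{tr}\mu(K)\le\sum_l\mu[u_l]. \tag{4}$$

The next two lemmas do not use coercivity.

**Lemma 2.** *A $\theta$-density has the form*

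$$\mu[u]=\int S(x)[Ju]\,dx+\int u^\top d\sigma\,u,$$

*where $S\in L^1_{\rm loc}$ and the measure $\sigma$ are spsd. For almost every $x$, and all $p\in\mathbb R^m$ and $\xi\in\mathbb R^d$,*

$$q_x(p\otimes\xi)\le S(x)[(0,p\otimes\xi)]\le\theta\,q_x(p\otimes\xi). \tag{5}$$

*If $U=\omega$, then (3) extends to all Lipschitz functions that vanish on $\partial\omega$.*

*Proof.* Let $\zeta\in C_c^\infty(U)$. Apply (3) to $\varepsilon\zeta p\sin(\xi\cdot x/\varepsilon)$ and to $\varepsilon\zeta p\cos(\xi\cdot x/\varepsilon)$, add the results, and let $\varepsilon\to0$. This proves (5) as an inequality between measures, with $\mu$ in place of $S\,dx$.

Summing over basis vectors $p$ and $\xi$ shows that the gradient block of $\mu$ has a bounded density. The singular part of $\mu$ is spsd and has a zero gradient block, so its mixed blocks vanish too. This gives the representation and (5).

By mollification and dominated convergence, (3) holds for Lipschitz functions with compact support. Now let $u$ be Lipschitz and zero on $\partial\omega$. Multiplying by cutoffs gives compactly supported Lipschitz functions $u_j\to u$ in $H^1$ that eventually equal $u$ on each compact set. Fatou's lemma, applied to $u_j-u_l$ as $l\to\infty$, gives

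$$\mu[u_j-u]\le\theta\beta\|u_j-u\|_{H^1}^2\to0.$$

Since $\mu[\,\cdot\,]^{1/2}$ is a seminorm, $\mu[u_j]\to\mu[u]$. ∎

The next lemma is the key to the lower bounds. It extracts a density from a sequence of splittings by evaluating the local matrices on affine functions. From now on, a point $x_s\in\omega^s$ is fixed for each $s$, and $K_s$ is the closed ball of radius $3H$ around it.

**Lemma 3.** *Let $U$ be bounded and open. Consider a sequence of admissible discretizations, with $H\to0$, of energies $a_k$ posed on cubes that contain $U$. Their coefficients satisfy $\|Q_k\|\le\beta$ and $Q_k\to Q$ in $L^1(U)$. For each $k$, let symmetric matrices $\mathbf B^s$ satisfy (2) for all vectors supported at nodes of $U$.*

*Call $s$ bad if $\omega^s$ meets $U$ and $\mathbf B^s$ is not spsd. Assume that there are Lipschitz functions $\eta_k:\mathbb R^d\to[0,1]$ that vanish within $8H$ of $x_s$ for every bad $s$, and that*

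$$\eta_k\to1\text{ in measure on }U,\qquad\sum_sH^d\operatorname{Lip}(\eta_k,K_s)^2\to0. \tag{6}$$

*Then the energy $a$ with coefficient $Q$ has a $\theta$-density on $U$.*

*Proof.* For a continuous function $w$, let $b^s(w)$ be the value of $\mathbf B^s$ on its nodal values. Let $I_h$ be the nodal interpolation operator. Call $s$ *clean* if $K_s\subset U$ and $K_s$ meets no bad subdomain.

Let $s$ be clean, and let $w$ be Lipschitz with $w(x_s)=0$. Take a cutoff $\zeta$ that equals $1$ on $\omega^s$, is supported in $K_s$, and has Lipschitz constant $C/H$. All the terms $b^t(\zeta w)$ are non-negative. By (2) and shape regularity,

$$0\le b^s(w)\le\sum_tb^t(\zeta w)\le\theta\,a_k(I_h(\zeta w))\le CH^d\operatorname{Lip}(w,K_s)^2. \tag{7}$$

Define the spsd matrix $S_s$ by $S_s[(p,F)]=b^s(p+F(\cdot-x_s))$, and let $\mu_k$ place the mass $\eta_k(x_s)^2S_s$ at $x_s$ for each clean $s$.

Fix $u\in C_c^\infty(U)$ and take $k$ large. A subdomain that meets the support of $u$ has $K_s\subset U$. If it is not clean, it lies within $7H$ of a bad $x_t$, and $\eta_k$ vanishes on it. Hence only clean subdomains that meet the support of $u$ contribute to $\sum_sb^s(\eta_ku)$. The same is true of $\mu_k[u]$.

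Let $\ell_s$ be the affine Taylor polynomial of $u$ at $x_s$, and let $w_s=\eta_ku-\eta_k(x_s)\ell_s$. Then $w_s(x_s)=0$ and

$$\operatorname{Lip}(w_s,K_s)\le C_u\big(\operatorname{Lip}(\eta_k,K_s)+H\big). \tag{8}$$

By (6), (7) and (8), the sum of the $b^s(w_s)$ over clean subdomains tends to zero. Minkowski's inequality gives

$$\Big(\sum_sb^s(\eta_ku)\Big)^{1/2}-\mu_k[u]^{1/2}\to0.$$

On $\omega^s$, one has $I_h(\eta_ku)=\eta_k(x_s)\ell_s+I_hw_s$. With (6) and (8), this shows that $I_h(\eta_ku)\to u$ in $H^1$. Hence $a_k(I_h(\eta_ku))\to a(u)$, and (2) yields

$$a(u)\le\liminf_k\mu_k[u]\le\limsup_k\mu_k[u]\le\theta\,a(u).$$

By (4), the measures $\mu_k$ are locally bounded. Any weak-$*$ limit point is a $\theta$-density. ∎

### 2.5 Smallest second coarse space

The main theorem can now be stated. Recall that $\Phi(1/H)$ has order $\log N$ if $d=2$, and $N^{1-2/d}$ if $d\ge3$.

**Theorem 3.** *Fix a coercive energy $a$ as in Subsection 2.3, and $\theta\ge1$. There are positive constants $c$, $C$ and $H_0$ such that the following statements hold for all admissible discretizations, with $H\le H_0$ in (b), (c) and (d).*

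*(a) If $a$ has a $\theta$-density, then $\nu_\theta=0$.*

*(b) If $a$ has no $\theta$-density, then $\nu_\theta\ge c\,\Phi(1/H)$.*

*(c) If $q_x$ fails to be $\theta$-polyconvex on a set of positive measure, then $\nu_\theta\ge cN$. More generally, for any spsd matrices $\mathbf N^s$, the pencil $\big(\sum_s\mathbf R^{s\top}\mathbf N^s\mathbf R^s,\mathbf A\big)$ has at least $cN$ eigenvalues outside $[1,\theta]$.*

*(d) Assume that $q_x$ is continuous on $\bar\omega$ and polyconvex at every point, strictly so if $\theta=1$. If the discretization is Cartesian, with any overlap, then $\nu_\theta\le C\,\Phi(1/H)$.*

*Proof of (a).* Partition $\omega$ into Borel sets $\tilde\omega^s\subset\omega^s$. Define $\mathbf B^s$ by restricting both integrals of Lemma 2 to $\tilde\omega^s$. These matrices are spsd, and they satisfy (2) by the last statement of that lemma.

*Proof of (b).* Suppose that $\nu_\theta/\Phi(1/H)\to0$ along a sequence with $H\to0$, and take optimal $\theta$-splittings. By Lemma 1, the number $k_0$ of bad subdomains is $o(\Phi(1/H))$.

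Let $\gamma(t)$ be the truncation to $[0,1]$ of

$$\frac{t}{8H}-1\quad\text{if }d\ge3,\qquad\frac{2\log(t/8H)}{\log(1/8H)}\quad\text{if }d=2.$$

For any $y\in\bar\omega$, the function $\gamma_y=\gamma(|\cdot-y|)$ satisfies

$$\sum_sH^d\operatorname{Lip}(\gamma_y,K_s)^2\le C/\Phi(1/H).$$

Indeed, for $d\ge3$ there are boundedly many non-zero terms, each at most $CH^{d-2}$. For $d=2$, the Lipschitz constant is at most $C/\big((H+|x_s-y|)\log(1/H)\big)$, and $\sum_sH^2(H+|x_s-y|)^{-2}\le C\log(1/H)$.

Let $\eta$ be the minimum of $1$ and of the functions $\gamma_{x_s}$ for bad $s$. The sum in (6) is at most $Ck_0/\Phi(1/H)$, which tends to zero. The set $\{\eta<1\}$ has measure at most $Ck_0H^d$ if $d\ge3$, and $Ck_0H$ if $d=2$. This also tends to zero. Lemma 3 gives a $\theta$-density, which is a contradiction.

*Proof of (c).* The first claim follows from the second with $\mathbf N^s=\mathbf A_+^s$. Indeed, $\mathbf A_+\ge\mathbf A$ everywhere, and $\mathbf A_+\le\theta\mathbf A$ on the kernel of $\mathbf A_-$.

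Suppose that the number $k_0$ of eigenvalues outside $[1,\theta]$ satisfies $k_0H^d\to0$ along a sequence with $H\to0$. Choose radii $r\to0$ with $H/r\to0$ and $k_0r^d\to0$. Call a point $x$ *defective* if (2), with $\mathbf B^s=\mathbf N^s$, fails for some vector supported in the ball of radius $r$ around $x$.

Such vectors, for points more than $3r$ apart, are orthogonal for both matrices of the pencil. By the min-max principle, applied to each of the two inequalities in (2), a $3r$-separated set of defective points has at most $k_0$ elements. The defective points therefore lie in a set of measure at most $Ck_0r^d$.

Pass to a subsequence along which these measures are summable. Almost every point is then eventually not defective. Choose such a point $x\in\omega$ that is a Lebesgue point of $Q$, and at which $q_x$ is not $\theta$-polyconvex.

Rescale the ball of radius $r$ around $x$ to the unit ball $U$, and multiply all the energies by $r^{2-d}$. The subdomain parameter becomes $H/r\to0$. The coefficients remain bounded and converge in $L^1(U)$ to those of $\int q_x(\nabla u)$. By Lemma 3 with $\eta_k=1$, this energy has a $\theta$-density. Then (5) shows that $q_x$ is $\theta$-polyconvex, which is a contradiction.

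*Proof of (d).* If $\theta>1$, replace $a$ with $a+(\theta-1)\alpha\|\nabla u\|^2_{L^2}$. This energy lies between $a$ and $\theta a$, and its principal part is strictly polyconvex. It therefore suffices to construct an exact splitting in the strictly polyconvex case.

By continuity and a smooth partition of unity, there is a combination $\Lambda_x(F)$ of $2\times2$ minors, with smooth coefficients, such that $q_x+\Lambda_x\ge3\varepsilon|F|^2$ for some $\varepsilon>0$. For smooth $f$ and $u\in H^1_0$,

$$\int f\,(\partial_ku_i\,\partial_lu_j-\partial_lu_i\,\partial_ku_j)=-\int u_i\,(\partial_kf\,\partial_lu_j-\partial_lf\,\partial_ku_j). \tag{9}$$

Add $\Lambda_x$ to the integrand and subtract the corresponding right-hand sides of (9). By Young's inequality, this writes $a(u)=\int e(x,Ju)$, with $e$ quadratic and

$$e\ge2\varepsilon|\nabla u|^2-C_0|u|^2.$$

The negative term is now moved into a small number of subdomains. Let $K=3C_0/(2\varepsilon)$. Let $\ell$ be the largest multiple of $H$ with $\ell^d\le\kappa/\Phi(1/H)$, where $\kappa\le1$ is a small constant. For small $H$, one has $\ell^{-d}\le C_\kappa\Phi(1/H)$.

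Take a smooth function $g$ supported in $(0,H)^d$, with integral $1$ and $0\le g\le2H^{-d}$. Let $\tilde g$ be its $\ell\mathbb Z^d$-periodization. Let $G_\ell$ be the $\ell\mathbb Z^d$-periodic Green function of $-\Delta$ with zero mean. It satisfies the standard bound

$$|G_\ell(x)|\le C\ell^{2-d}\,\Phi\big(\ell/\operatorname{dist}(x,\ell\mathbb Z^d)\big),$$

so that $|G_\ell*g|\le C\Phi(1/H)$. For $\kappa$ small enough, the smooth function $\psi=1-K\ell^dG_\ell*g$ satisfies

$$\tfrac12\le\psi\le\tfrac32,\qquad-\Delta\psi=K(1-\ell^d\tilde g).$$

Set $e'=e-\varepsilon\operatorname{div}(|u|^2\nabla\psi/\psi)$. It has the same integral as $e$ on $H^1_0$. Completing the square gives

$$e'\ge\varepsilon|\nabla u|^2-\Big(\varepsilon\frac{\Delta\psi}{\psi}+C_0\Big)|u|^2\ge\varepsilon\big(|\nabla u|^2-2K\ell^d\tilde g\,|u|^2\big).$$

Define $\mathbf B^s$ by integrating $e'$ over $\omega_0^s$. This is a splitting, and $\mathbf B^s$ is spsd wherever $\tilde g$ vanishes on $\omega_0^s$. There are at most $(1+1/\ell)^d$ other cubes. On each of them, $2K\ell^d\tilde g\le4K\kappa H^{-2}$. If $4K\kappa\le\pi^2$, Poincaré's inequality makes $\mathbf B^s$ non-negative on the functions with zero mean over $\omega^s_0$, so $\iota(\mathbf B^s)\le m$. Altogether, $n_-\le m(1+1/\ell)^d\le C\Phi(1/H)$. ∎

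**Corollary 1.** *Let $q_x$ be continuous on $\bar\omega$. Consider Cartesian discretizations with $H/\delta$ bounded and $H\to0$. There is $\theta_0>1$ such that, for each $\theta\in(1,\theta_0)$, exactly one of the following cases occurs.*

1. *The energy has a non-negative density, and $\nu_\theta=0$.*
2. *It has none, every $q_x$ is polyconvex, and $\nu_\theta\asymp\Phi(1/H)$.*
3. *Some $q_x$ is not polyconvex, and $\nu_\theta\asymp N$.*

*The same holds for $\theta=1$, except that the upper bound in case 2 assumes strict polyconvexity. If $\min(d,m)\le2$, this assumption always holds and case 3 does not occur.*

*Proof.* Cases 1 and 3 are incompatible by (5) and continuity. If $a$ has $\theta$-densities for $\theta$ arbitrarily close to $1$, then (4) gives a non-negative density in the limit. Thus (b) and (d) apply in case 2. In case 3, closedness shows that $\theta$-polyconvexity fails on an open set for $\theta$ close to $1$. Then (c) and Theorem 2 apply.

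Finally, coercivity and the oscillating test functions of Lemma 2 show that $q_x-\alpha|F|^2$ is non-negative on rank-one matrices. By Terpstra's theorem [17], [10, Section 5.3.2], a quadratic form with this property is polyconvex when $\min(d,m)\le2$. ∎

**Remark 2 (Other low-rank corrections).** If $a$ has no non-negative density, the bound (b) also holds for the rank of any symmetric $\mathbf K$ such that $\mathbf A+\mathbf K$ has Neumann matrices. Indeed, $K_{ij}=0$ unless $i$ and $j$ lie in a common subdomain. Let $k_0$ subdomains have $\mathbf R^s\mathbf K\mathbf R^{s\top}\neq0$. A fixed fraction of them are more than $2H$ apart, so $\operatorname{rank}\mathbf K\ge ck_0$. Distributing the entries of $-\mathbf K$ among these $k_0$ subdomains gives a splitting of $\mathbf A$ with at most $k_0$ bad subdomains. This number is all that the proof of (b) uses.

## 3 Illustration

The linear elasticity problems of [15] have a non-negative integrand, so $\nu_1=0$ for them. The values of $n_-$ reported there are due to the choice of splitting. In the three test cases below, which are treated analytically, a second coarse space cannot be avoided.

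The first two have $m=2$. Identify $\mathbb R^2$ with $\mathbb C$ for the values of $u$. Write $x=(x',x'')$ with $x'\in\mathbb R^2$, and let $\nabla'$ be the gradient in $x'$. The energy is

$$a(u)=\int_\omega|\nabla u|^2+f(x')\det\nabla'u.$$

Planar energies of this form are studied in connection with nonlinear elasticity [5]. The principal part equals $|F|^2$ on rank-one matrices, so it is strictly polyconvex.

Let $x'=x_0'+e^t(\cos\varphi,\sin\varphi)$, and let $f=\hat f(t)$ be bounded and Lipschitz in $t$. For smooth $u=\sum_kc_k(t,x'')e^{\mathrm ik\varphi}$, an integration by parts in $t$ gives

$$\int\big(|\nabla'u|^2+f\det\nabla'u\big)\,dx'=2\pi\sum_k\int|\partial_tc_k|^2+\big(k^2-\tfrac k2\hat f'\big)|c_k|^2\,dt. \tag{10}$$

This holds on any disc centered at $x'_0$ on whose boundary $f$ or $u$ vanishes. It also holds for a single mode $k=1/2$ with $c_k$ compactly supported. Such a function is defined only up to sign, which does not affect the integrand.

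The first test case shows that Theorem 2 is optimal.

**Proposition 1.** *For every $H$, there is an energy with $m=2$, $\alpha=1/8$ and $\beta=9$ such that*

$$\nu_1\ge cN\Phi(H/\delta)$$

*on all Cartesian discretizations with parameter $H$ and $H/\delta\ge C$. The constants depend only on $d$ and the regularity of the mesh.*

*Proof.* Let $t_0=\log(H/4)$. Around each $x_0'\in H\mathbb Z^2\cap(0,1)^2$, set

$$\hat f(t)=\tfrac32\operatorname{dist}(t-t_0,20\mathbb Z)\qquad\text{for }t\le t_0.$$

Set $f=0$ outside these discs. Then $0\le f\le15$, and $k^2-\frac k2\hat f'\ge k^2/4$ for every integer $k$. By (10), $a(u)\ge\frac14\|\nabla u\|^2_{L^2}$. This gives the stated values of $\alpha$ and $\beta$.

For $k=1/2$, the coefficient $k^2-\frac k2\hat f'$ equals $-1/8$ on each interval of length $10$ where $\hat f$ increases. Since $\pi^2/100<1/8$, there is a smooth function $c(t)$, supported in such an interval, for which (10) is negative. If $d\ge3$, multiply $c(t)e^{\mathrm i\varphi/2}$ by a cutoff in $x''$. When the width of the cutoff is a large fixed multiple of the radius of the annulus, the energy stays negative.

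Negativity is preserved by dilations of ratio $e^{-20}$ and by translations in $x''$. It is also preserved by nodal interpolation of a local branch on each element, provided that the inner radius is at least $C_1\delta$ with $C_1$ large.

Fix $x_0'$ and one grid cube of side $H$ in the variable $x''$. Over it, at least $c\Phi(H/\delta)$ such functions can be placed with supports more than $h$ apart. For $d=2$, use all the permitted dilations. For $d\ge3$, use translates of the smallest permitted one.

Let $\mathbf y$ be any linear combination of their nodal vectors, computed with angles $\varphi_i\in[0,2\pi)$. Set $\sigma_{ij}=1$ if $|\varphi_i-\varphi_j|<\pi$, and $\sigma_{ij}=-1$ otherwise. The signed form $\sum_{i,j}\sigma_{ij}A_{ij}y_iy_j$ is the sum of the element energies of the local branches. It is therefore negative definite on the span of these vectors.

In the region $4\delta\le e^t\le H/4$, each subdomain lies in a sector of opening less than $\pi$. On that sector, $\sigma_{ij}=\epsilon_i^s\epsilon_j^s$ for some signs $\epsilon_i^s$. For every splitting, it follows that

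$$\sum_{i,j}\sigma_{ij}A_{ij}y_iy_j=\sum_s\mathbf B^s\big[(\epsilon_i^sy_i)_{i\in\Omega^s}\big].$$

Hence the subdomains that meet the supports satisfy $\sum_s\iota(\mathbf B^s)\ge c\Phi(H/\delta)$. There are at least $N/4$ choices of $x_0'$ and of the grid cube, and each subdomain is involved in boundedly many of them. Lemma 1 concludes. ∎

The second test case realizes the intermediate order, whatever the tolerance $\theta$. Let $x_0'=(1/2,1/2)$ and $\hat f(t)=2\max(t,-2L)$, with $L\ge1$. The coefficient $f$ is then Lipschitz in $x'$.

**Proposition 2.** *This energy is coercive. For any $\theta\ge1$ and $L$ large enough, $\nu_\theta\asymp\Phi(1/H)$ on Cartesian discretizations as $H\to0$.*

*Proof.* Since $\hat f'\in\{0,2\}$ and $k^2\ge k$ for integers, (10) bounds $a(u)$ from below by the squared $L^2$ norm of the radial derivative. Hence $a(u)\ge c\|u\|_{L^2}^2$. By (9), one also has $a(u)\ge\frac12\|\nabla u\|_{L^2}^2-C\|u\|_{L^2}^2$. Together, these inequalities prove coercivity.

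Suppose that a $\theta$-density exists. Let $\psi(t,x'')$ be a real test function supported in $-2L<t<-L$. By (10), each of the four functions

$$u_1=\psi,\qquad u_2=\mathrm i\psi,\qquad u_3=\psi e^{\mathrm i\varphi},\qquad u_4=\mathrm i\psi e^{\mathrm i\varphi}$$

has energy $\int|\nabla\psi|^2$.

At a point of angle $\varphi_0$, consider $w=\mathrm i\psi(1-e^{\mathrm i(\varphi-\varphi_0)})$. It is a real combination of the $u_l$ whose squared coefficients sum to $2$. At that point $w=0$, and $\nabla w$ has rank at most one and norm $|\psi|e^{-t}$. By (5) and the Cauchy–Schwarz inequality,

$$\psi^2e^{-2t}\le S[Jw]\le2\sum_lS[Ju_l]\qquad\text{almost everywhere}.$$

Integration gives $\int\psi^2e^{-2t}\,dx\le8\theta\int|\nabla\psi|^2\,dx$.

Take $\psi=c(t/L)\zeta(x'')$ with fixed non-zero test functions $c$ and $\zeta$. The left-hand side has order $L$, and the right-hand side is at most $C\theta(1/L+e^{-2L})$. This is impossible for large $L$. Parts (b) and (d) of Theorem 3 conclude. ∎

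The third test case has constant coefficients and $d=m=3$. Choi and Lam [7] proved that the form

$$q(F)=F_{11}^2+F_{22}^2+F_{33}^2+F_{12}^2+F_{23}^2+F_{31}^2-2(F_{11}F_{22}+F_{22}F_{33}+F_{33}F_{11})$$

is non-negative on rank-one matrices. By Plancherel's theorem, $a(u)=\int q(\nabla u)+\varepsilon|\nabla u|^2$ is coercive for every $\varepsilon>0$.

**Proposition 3.** *For any $\theta\ge1$ and $\varepsilon$ small enough, this energy has $\nu_\theta\ge cN$ on all admissible discretizations with $H$ small.*

*Proof.* By closedness and Theorem 3(c), it suffices to show that $q$ is not $\theta$-polyconvex. Otherwise, the form $P$ of Definition 5 is a sum of squares of linear forms $\sum c_{ij}F_{ij}$, each of which vanishes at the rank-one zeros of $q$.

These zeros include $e_2\otimes e_1$, $e_3\otimes e_2$, $e_1\otimes e_3$, and all $p\otimes p$ with $p\in\{-1,1\}^3$. Hence $c_{21}=c_{32}=c_{13}=0$, and $c_{ij}+c_{ji}=0$ for $i\ne j$. It follows that $P(e_1\otimes e_2)=0$, whereas $q(e_1\otimes e_2)=1$. ∎

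## 4 Conclusion

For the elliptic systems considered here, Neumann matrices exist on arbitrarily fine decompositions exactly when the energy has a non-negative density. When it has none, the second coarse space must grow with the number of subdomains, whatever the splitting and the overlap. For a continuous principal part and Cartesian decompositions with generous overlap, polyconvexity decides between the two possible orders of growth, in the sense of Corollary 1. On Cartesian decompositions, the new algebraic splitting has the optimal worst-case dependence on $H/\delta$.

The results have several limitations:

- The lower constants in Theorem 3 come from compactness and are not explicit.
- The splittings in parts (a) and (d) use the energy and not just the matrix.
- For $\theta=1$ and $\min(d,m)\ge3$, the exact order is left open when there is no density and polyconvexity holds but is not strict.
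- Only the second coarse space has been estimated, and the lower bounds do not exclude other efficient preconditioners. For instance, $\beta\|u\|^2_{H^1}$ provides a $\theta$-density as soon as $\theta\ge\beta/\alpha$. Propositions 2 and 3 show that no single $\theta$ works for all coercive systems.
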